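\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hd}{\widehat{\mathbf{d}}}
\newcommand{\SOL}{\mathrm{SOL}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\large\textbf{A Converse to the Degree Theorem for Extended Horizontal Linear Complementarity Problems and a Class of Tensor Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
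\maketitle

\begin{abstract}
Nonzero degree is the standard sufficient condition for the solvability of extended horizontal complementarity problems. We prove a converse. Suppose that the first and last matrices of the linear problem form an $R_0$ pair. Then the problem is solvable for every finite list of intermediate matrices, all breakpoints and all constant vectors if and only if this pair has nonzero degree. The same holds for tensors of any order if the end pair has a linear model, an open condition that cannot be weakened to the $R_0$ property. For such end pairs and almost every Gaussian sequence of intermediate data, the degree decides whether each sufficiently long problem is solvable for all breakpoints and constant vectors. The proof rests on a Hopf theorem for sums of curves: for $n\ge4$, a proper map $\gamma_1(t_1)+\dots+\gamma_n(t_n)$ of $\R^n$ of degree zero can be freed of zeros by changing each curve on a bounded interval.
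\end{abstract}

\section{Introduction}
Let $A_0,\dots,A_k$ be real $n\times n$ matrices, let $q\in\R^n$, and let $d_1,\dots,d_{k-1}$ be positive vectors. The \textit{extended horizontal linear complementarity problem} (EHLCP) asks for $x_0,\dots,x_k\in\R^n$ with
\[
A_0x_0=q+\sum_{j=1}^kA_jx_j,\qquad x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j<k),
\]
where $\wedge$ is the componentwise minimum. The choice $k=1$, $A_0=I$ gives the linear complementarity problem (LCP) \cite{CPS}. Sharma and Vetrivel \cite{SV} replaced the matrices by tensors of order $m$ and obtained the \textit{extended horizontal tensor complementarity problem} (EHTCP). Its case $k=1$ is the horizontal problem (HTCP) of \cite{YSP}, and its case $m=2$ is the EHLCP.

Unique solvability of the EHLCP for all $q$ and $d_j$ has an exact description, the column $W$-property of Sznajder and Gowda \cite{SG}. For solvability alone, the principal tool is degree theory. An $R_0$ condition together with a nonzero degree gives a nonempty compact solution set for the LCP \cite{HS,G93}, for polynomial complementarity problems \cite{G17}, for the EHLCP \cite[Theorem 3.3]{YP}, for the HTCP \cite{YSP}, and for the EHTCP \cite[Theorem 4.3]{SV}. These theorems give only sufficient conditions. For $k=1$ the converse is false: there are $R_0$ matrices of degree zero whose LCP is solvable for every $q$ (Howe \cite{Howe}; see also \cite[Chapter 6]{CPS} and \cite{Sri}).

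The extended problem, however, has data that the LCP lacks, namely the intermediate tensors and the vectors $d_j$. This suggests the following problems.
\begin{enumerate}
\item[(i)] On which part of the data do compactness and the degree depend?
\item[(ii)] Can the first and last tensors guarantee solvability for all intermediate data although the degree is zero?
\item[(iii)] For a single long list of typical tensors, what decides whether the problem is solvable for all $q$ and $d_j$?
\end{enumerate}
The answer to (i) is elementary: only the first and last tensors matter (Remark \ref{rem:deg} and Theorem \ref{thm:ends}). Our main result, Theorem \ref{thm:main}, answers (ii) and (iii) for every end pair that has a \textit{linear model}. This class contains all $R_0$ pairs of matrices and, in every order, an open set of tensor pairs. If such a pair has degree zero, then some intermediate data make the problem unsolvable. The intermediate tensors need not be adapted to the pair. Any sufficiently long initial segment of one fixed periodic sequence will do, and so will any sufficiently long initial segment of almost every Gaussian sequence. To our knowledge the result is new already for matrices, where it characterizes the $R_0$ matrices of nonzero LCP degree by solvability under separable perturbations (Corollary \ref{cor:lcp}). For general $R_0$ pairs of tensors the converse fails (Example \ref{ex:sharp}).

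If arbitrary continuous perturbations were allowed, such a converse would follow at once from Hopf's extension theorem. The difficulty is that an EHLCP is an equation of the special form
\[
\gamma_1(t_1)+\dots+\gamma_n(t_n)=0,
\]
in which the intermediate data control only a bounded arc of each curve $\gamma_i$. Changing $\gamma_i$ near one point changes the equation along an entire hyperplane, and maps of this form do not approximate general continuous maps. We show that Hopf's theorem nevertheless holds within this class when $n\ge4$ (Theorem \ref{thm:hopf}). The proof borrows the majority argument of Kolmogorov's superposition theorem \cite{Kol}, as developed for compact metric spaces by Ostrand \cite{Ost} and Sternfeld \cite{Ste}. Those authors are free to choose an embedding of the space. Here the space is the common zero set of $n-1$ equations, and the new step is to put it into a suitable position without destroying the special form of the equations.

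The paper is arranged as follows. Section \ref{sec:prelim} fixes notation and recalls degree theory. Section \ref{sec:ends} introduces end pairs, linear models and rich sequences. Section \ref{sec:hopf} proves the Hopf theorem for sums of curves. Section \ref{sec:solv} contains the existence and nonexistence results, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
The following notation is used.
\begin{enumerate}
\item[(i)] We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ for the unit vectors of $\R^n$. The norm $\|\cdot\|$ is the maximum norm. For $t\in\R^n$, put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.
\item[(ii)] $\mathbb T(m,n)$ is the space of real tensors of order $m\ge2$ and dimension $n$. For $\cA=(a_{i_1\dots i_m})$, the vector $\cA x^{m-1}$ has components $\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$. The vector $x^{[m-1]}$ has components $x_i^{m-1}$. Matrices are the tensors of order two.
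\item[(iii)] A map $F:\R^N\to\R^n$ is \textit{proper} if it is continuous and $\|F(t)\|\to\infty$ as $\|t\|\to\infty$. It is \textit{separable} if $F(t)=\sum_{i=1}^N\gamma_i(t_i)$ with continuous curves $\gamma_i:\R\to\R^n$.
\item[(iv)] A \textit{modification} of a separable map $F$ is a map $F(t)+\sum_{i=1}^Nh_i(t_i)$, where each $h_i:\R\to\R^n$ is continuous and has compact support. It differs from $F$ by a bounded map, so it is proper if $F$ is.
\end{enumerate}

\subsection{Degree Theory}
For a proper map $F:\R^n\to\R^n$, let $\deg F$ be its Brouwer degree with respect to $0$ on an open ball containing all its zeros. We use the standard properties of the degree \cite[Section 2.1]{FP}, in particular the following.
\begin{enumerate}
\item[(i)] If $\deg F\ne0$, then $F$ has a zero. If $F$ is smooth with nonsingular Jacobian near every zero, then $\deg F$ is the sum of the signs of the Jacobian determinants at the zeros.
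\item[(ii)] \textbf{(Homotopy invariance).} The degree is constant along a homotopy whose zeros stay in a bounded set. In particular, modifications preserve it.
\item[(iii)] \textbf{(Hopf's theorem} \cite[Chapter 5]{Hir}\textbf{).} For $n\ge2$, a continuous map $S^{n-1}\to S^{n-1}$ of degree zero extends continuously to the ball. Hence a proper map of $\R^n$ of degree zero agrees outside a bounded set with a continuous map that has no zeros.
\end{enumerate}

\section{The End Pair of an EHTCP}\label{sec:ends}
\begin{definition}[\cite{SV}]
Let $k\ge1$, let $\hA=(\cA_0,\dots,\cA_k)$ be a tuple in $\mathbb T(m,n)$, let $\hd=(d_1,\dots,d_{k-1})$ consist of positive vectors, and let $q\in\R^n$. The solution set $\SOL(\hA,\hd,q)$ consists of all $(x_0,\dots,x_k)$ with
\begin{gather}
\cA_0x_0^{m-1}=q+\sum_{j=1}^k\cA_jx_j^{m-1},\label{eq:eq}\\
x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(j\in[k-1]).\label{eq:comp}
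\end{gather}
\end{definition}
We call $(\cA_0,\cA_k)$ the \textit{end pair} of $\hA$. The tuple has the \textit{$Q$-property} if $\SOL(\hA,\hd,q)\neq\emptyset$ for all $\hd$ and $q$. The next lemma is the usual parametrization of \eqref{eq:comp}.

\begin{lemma}\label{lem:param}
Put $D_0=0$ and $D_j=d_1+\dots+d_j$. The points satisfying \eqref{eq:comp} are exactly the points
\[
x_0(t)=t^-,\qquad x_j(t)=d_j\wedge(t-D_{j-1})^+\ \ (j\in[k-1]),\qquad x_k(t)=(t-D_{k-1})^+,
\]
with $t\in\R^n$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:comp} says that all $x_j$ are nonnegative, that $x_j\le d_j$ for $j\in[k-1]$, that $(x_{j+1})_i>0$ forces $(x_j)_i=(d_j)_i>0$ for these $j$, and that $(x_1)_i>0$ forces $(x_0)_i=0$. The displayed points have these properties. Conversely, a point with these properties is the displayed point for $t=x_1+\dots+x_k-x_0$.
\end{proof}

For $\cA,\cB\in\mathbb T(m,n)$, put
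\[
F_{\cA,\cB}(t)=\cB(t^+)^{m-1}-\cA(t^-)^{m-1}.
\]
The pair $(\cA,\cB)$ is an \textit{$R_0$ pair} \cite{YSP} if $F_{\cA,\cB}$ vanishes only at $0$. By homogeneity $F_{\cA,\cB}$ is then proper, and we set $\deg(\cA,\cB)=\deg F_{\cA,\cB}$.

\begin{remark}\label{rem:deg}
Up to sign, this is the degree used in \cite{YSP} and in \cite{SV}. In \cite{YSP} one takes the degree of $(x\wedge y,\ \cA x^{m-1}-\cB y^{m-1})$. The substitution $x=w+t^-$, $y=w+t^+$ is a homeomorphism of $\R^{2n}$. After it, scaling $w$ to zero in the second entry deforms the map into $(w,-F_{\cA,\cB}(t))$.

In \cite{SV} one takes the degree of
\[
\Big(x_0\wedge x_1,\ \dots,\ x_0\wedge x_k,\ \cA_0x_0^{m-1}-\textstyle\sum_{j\ge1}\cA_jx_j^{m-1}\Big),
\]
assuming that this map vanishes only at the origin. This is the $\mathbb{EHR}_0$ property, and it implies that the end pair is an $R_0$ pair. For $j<k$, replace $x_0\wedge x_j$ by $(x_0+s\mathbf 1)\wedge x_j$, where $\mathbf 1$ is the vector of ones and $0\le s\le1$. The origin remains the only zero, and for $s=1$ these entries equal $x_j$ near the origin. Scaling the intermediate tensors to zero and using the product property of the degree gives $\pm\deg(\cA_0,\cA_k)$.
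\end{remark}

\subsection{Special Structured Pairs and Sequences}
\begin{definition}\label{def:model}
Call $(x,y,u,v)$ \textit{complementary} if $x,y,u,v\in\R^n_+$ and $(x+u)\wedge(y+v)=0$. A pair of matrices $(U,V)$ is a \textit{linear model} of $(\cA,\cB)$ if the only complementary solution of
\[
\cA x^{m-1}+Uu=\cB y^{m-1}+Vv
\]
is zero.
\end{definition}

\begin{proposition}\label{prop:model}
Let $(U,V)$ be a linear model of $(\cA,\cB)$.
\begin{enumerate}
\item[\rm(i)] There is $\mu>0$ such that, for all complementary $(x,y,u,v)$,
\[
\|\cB y^{m-1}-\cA x^{m-1}+Vv-Uu\|\ge\mu\big(\|x\|^{m-1}+\|y\|^{m-1}+\|u\|+\|v\|\big).
\]
\item[\rm(ii)] The property of being a linear model survives small changes of $\cA,\cB,U,V$.
\item[\rm(iii)] Both pairs are $R_0$ pairs, and $\deg(\cA,\cB)=\deg(U,V)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Multiplying $x,y$ by $s^{1/(m-1)}$ and $u,v$ by $s>0$ multiplies both sides of (i) by $s$. So (i) follows by compactness, and (ii) follows from (i). For $0\le s\le1$, the vector $sF_{\cA,\cB}(t)+(1-s)F_{U,V}(t)$ is the one on the left of (i), with $(x,y)=s^{1/(m-1)}(t^-,t^+)$ and $(u,v)=(1-s)(t^-,t^+)$. It therefore vanishes only at $t=0$, which proves (iii).
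\end{proof}

\begin{example}\label{ex:model}
(i) Every $R_0$ pair of matrices $(U,V)$ is a linear model of itself. It is also a linear model of the pair of order $m$ given by $\cA x^{m-1}=Ux^{[m-1]}$ and $\cB y^{m-1}=Vy^{[m-1]}$, and hence of all nearby tensor pairs.

(ii) Suppose that for every closed orthant $O$ there is a vector $w$ with $\langle w,F_{\cA,\cB}(t)\rangle>0$ on $O\setminus\{0\}$. Then the matrices with columns $Ue_i=\cA e_i^{m-1}$ and $Ve_i=\cB e_i^{m-1}$ form a linear model. Indeed, for a complementary quadruple, $y-x$ and $v-u$ lie in a common orthant. The corresponding $w$ is positive on $\cB y^{m-1}-\cA x^{m-1}$ unless $x=y=0$, and positive on $Vv-Uu$ unless $u=v=0$.
\end{example}

\begin{definition}
A sequence $\cT_1,\cT_2,\dots$ in $\mathbb T(m,n)$ is \textit{rich} if, for each $i\in[n]$, every vector of $\R^n$ is a nonnegative combination of finitely many cluster points of the sequence $(\cT_je_i^{m-1})_{j\ge1}$. A cluster point means the limit of a subsequence.
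\end{definition}

\begin{example}\label{ex:rich}
(i) Let $w_j$ run periodically through $e_1,\dots,e_n,-\mathbf 1$. The tensors given by $\cT_jx^{m-1}=(x_1^{m-1}+\dots+x_n^{m-1})\,w_j$ form a rich sequence.

(ii) If all entries of all $\cT_j$ are independent standard Gaussian variables, then almost surely each sequence $(\cT_je_i^{m-1})_j$ visits every open ball infinitely often. So $(\cT_j)$ is almost surely rich.
\end{example}

\section{A Hopf Theorem for Sums of Curves}\label{sec:hopf}
The application needs only the case $N=n$ of the next theorem, but the proof is the same for all $N$ in the stated range.

\begin{theorem}\label{thm:hopf}
Let $2N<3(n-1)$, and let $F:\R^N\to\R^n$ be separable and proper. Then $F$ has a modification without zeros if and only if $F$ agrees outside a bounded set with a continuous map $g:\R^N\to\R^n\setminus\{0\}$. In particular, for $N=n\ge4$, such a modification exists if and only if $\deg F=0$.
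\end{theorem}

We shall replace the components of $g$ by separable functions, one at a time. To replace one component, it is enough to reproduce its sign on the common zero set of the others. We first perturb the others so that, on this zero set, the required sign can be read from the individual coordinates $t_i$ by a majority vote.

\subsection{Grid Functions in General Position}
Divide $[-R,R]$ by equally spaced \textit{grid points} $r_0<\dots<r_p$. This divides the cube $C=[-R,R]^N$ into cells, with their vertices, edges and faces. A \textit{grid function} is a continuous real function on $C$ which, on each cell, is affine in each variable separately. Any assignment of values to the vertices extends to a unique grid function. An \textit{$i$-root} of a grid function is a zero lying on an edge parallel to the $i$th axis.

For $\lambda=(\lambda_{i\ell})\in\R^{N(p+1)}$, let $\lambda_i(\cdot)$ be the function on $[-R,R]$ that is affine between consecutive grid points and has $\lambda_i(r_\ell)=\lambda_{i\ell}$.

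\begin{lemma}\label{lem:generic}
Let $u$ be a grid function. For a dense set of $\lambda$, the grid function $f(t)=u(t)+\sum_i\lambda_i(t_i)$ has the following properties.
\begin{enumerate}
\item[\rm(a)] It vanishes at no vertex.
\item[\rm(b)] Distinct $i$-roots have distinct $i$th coordinates.
\item[\rm(c)] Suppose that $f(z)=0$ and that $I=\{i:z_i\text{ is not a grid point}\}$ has at least two elements. Then, for some $i\in I$, the number $z_i$ is not the $i$th coordinate of an $i$-root.
\end{enumerate}
\end{lemma}
\begin{proof}
The value of $f$ at a vertex is a nonconstant affine function of $\lambda$, so (a) holds outside finitely many hyperplanes. Under (a), an edge contains at most one zero, and that zero is interior to the edge.

Let $E$ be an edge parallel to the $i$th axis, with endpoints $v,v'$, where $v_i=r_{\ell-1}$ and $v_i'=r_\ell$. Put
\[
\tau_E=\frac{f(v)}{f(v)-f(v')},\qquad \sigma_E=\sum_{l\ne i}\lambda_l(v_l).
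\]
Then $\tau_E$ is a rational function of $\lambda$ and $\sigma_E$ is a linear form. A root on $E$, if there is one, equals $(1-\tau_E)v+\tau_Ev'$. If (a) holds and (b) or (c) fails, then one of the following finitely many rational functions vanishes at $\lambda$.
\begin{enumerate}
\item[(1)] The difference $\tau_E-\tau_{E'}$, where $E\ne E'$ are parallel to the $i$th axis and project to the same interval $[r_{\ell-1},r_\ell]$ of that axis.
\item[(2)] The value $P\big((\tau_{E_i})_{i\in I}\big)$. Here $P$ is the polynomial that expresses $f$ on a face with set of directions $I$, $|I|\ge2$, in coordinates rescaled to $[0,1]^I$. Each edge $E_i$ is parallel to the $i$th axis and has the same projection to that axis as the face.
\end{enumerate}
It suffices to show that none of these functions is identically zero.

Multiplying $u$ and $\lambda$ by the same positive number leaves every $\tau_E$ unchanged and multiplies $P$ by that number. So a function of type (1) or (2) that vanishes identically for $u$ also does so for $su$, for all $s>0$. Letting $s\to0$ at any $\lambda$ with $\lambda_{i,\ell-1}\ne\lambda_{i\ell}$ for all $i,\ell$, we see that it vanishes identically for $u=0$. Hence we may assume $u=0$. Then
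\[
\tau_E=\frac{\lambda_{i,\ell-1}+\sigma_E}{\lambda_{i,\ell-1}-\lambda_{i\ell}},\qquad (1-\tau_E)\lambda_{i,\ell-1}+\tau_E\lambda_{i\ell}=-\sigma_E .
\]
In (1), the edges differ in some coordinate $l\neq i$. Thus $\sigma_E\ne\sigma_{E'}$ as linear forms, and $\tau_E\ne\tau_{E'}$. In (2), let $z_l$, $l\notin I$, be the constant coordinates of the face. The function equals the linear form
\[
\sum_{l\notin I}\lambda_l(z_l)-\sum_{i\in I}\sigma_{E_i}.
\]
For a fixed $i\in I$, the coefficients of $\lambda_{i0},\dots,\lambda_{ip}$ in this form add up to $-(|I|-1)\ne0$. So the form is nonzero.
\end{proof}

\subsection{Replacing One Component}
\begin{lemma}\label{lem:step}
Let $2N<3(n-1)$ and $c\in[n]$. Let $F:\R^N\to\R^n$ be separable and proper, and let $g$ be a continuous map without zeros that equals $F$ outside a bounded set. Then there are a modification $\widetilde F$ of $F$ and a continuous map $\tilde g$ without zeros such that
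\begin{enumerate}
\item[\rm(i)] $\tilde g=\widetilde F$ outside a bounded set;
\item[\rm(ii)] $\tilde g_b=\widetilde F_b$ on $\R^N$ for $b=c$, and for every $b$ such that $g_b=F_b$ on $\R^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Step 1. Constants.} Choose a cube $C_0=[-\rho,\rho]^N$ outside which $g=F$. Next choose $K\ge1$ with $K>\max_{C_0}|F_c|$. Then choose $R>\rho$ so large that
\begin{equation}\label{eq:outside}
\|F(t)\|>NK\qquad\text{for }t\notin C:=[-R,R]^N .
\end{equation}
Since $g$ is proper and has no zeros, there is $\kappa\in(0,1]$ with $\|g\|\ge2\kappa$ everywhere. Take a grid on $[-R,R]$ whose mesh $\delta$ will be fixed below.

\medskip
\textit{Step 2. The components $b\ne c$.} Cut each grid interval into $n-1$ equal parts, and label the parts by the indices $b\ne c$. The interior of a part with label $b$ is called a \textit{$b$-slot}. Define a continuous nondecreasing function $\psi_b:\R\to\R$ as follows. Outside $[-R,R]$ it is the identity. On $[r_{\ell-1},r_\ell]$ it maps the $b$-slot affinely onto $(r_{\ell-1},r_\ell)$, equals $r_{\ell-1}$ to the left of the slot, and equals $r_\ell$ to the right of it. Thus $|\psi_b(s)-s|\le\delta$. For $s\in[-R,R]$, the value $\psi_b(s)$ is a grid point exactly when $s$ lies in no $b$-slot. Put $\Psi_b(t)=(\psi_b(t_1),\dots,\psi_b(t_N))$.

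Write $F_b(t)=\sum_i\gamma_{ib}(t_i)$. Let $u_b$ be the grid function that agrees with $g_b-F_b$ at the vertices. It vanishes on $\partial C$, and we extend it by zero. Choose $\lambda^b$ with $|\lambda^b_{i\ell}-\gamma_{ib}(r_\ell)|<\delta$ such that
\[
f_b(t)=u_b(t)+\sum_i\lambda_i^b(t_i)
\]
has properties (a)--(c) of Lemma \ref{lem:generic} on $C$. Extend $\lambda_i^b$ continuously to $\R$ so that it differs from $\gamma_{ib}$ by less than $\delta$ for $|s|\ge R$ and equals $\gamma_{ib}$ for $|s|\ge R+1$. Define
\[
\widetilde F_b(t)=\sum_i\lambda_i^b(\psi_b(t_i)),\qquad \tilde g_b(t)=f_b(\Psi_b(t))=\widetilde F_b(t)+u_b(\Psi_b(t)).
\]
Each function $\lambda_i^b\circ\psi_b-\gamma_{ib}$ has compact support. We have $\tilde g_b=\widetilde F_b$ outside $C$. If $g_b=F_b$, then $u_b=0$ and this equality holds everywhere. By uniform continuity on compact sets, we can fix $\delta$ so small that, for all $b\ne c$,
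\begin{equation}\label{eq:close}
|\widetilde F_b-F_b|<\kappa\quad\text{and}\quad|\tilde g_b-g_b|<\kappa\quad\text{on }\R^N,
\end{equation}
and also
\begin{equation}\label{eq:osc}
|g_c(t)-g_c(t')|<\kappa\qquad\text{for }t,t'\in C\text{ with }\|t-t'\|\le\delta .
\end{equation}
Consider the compact set
\[
Z=\{t\in C:\tilde g_b(t)=0\text{ for all }b\ne c\}.
\]
By \eqref{eq:close} we have $|g_b|<\kappa$ on $Z$ for $b\ne c$, and so $|g_c|\ge2\kappa$ there. Hence $\chi(t)=\sgn g_c(t)$ is a continuous function $Z\to\{-1,1\}$.

\medskip
\textit{Step 3. Marks.} Let $b\ne c$, and let $z$ be an $i$-root of $f_b$. By (a), $z_i$ is not a grid point, so there is a unique $a$ with $\psi_b(a)=z_i$, and it lies in a $b$-slot. We call $a$ an \textit{$i$-mark} and give it the sign $\varepsilon_i(a)=\sgn g_c(z)\in\{-1,0,1\}$. This sign is well defined, because the slot containing $a$ determines $b$, and then (b) determines $z$. There are finitely many marks.

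Fix $t\in Z$. For $b\ne c$, put $I_b=\{i:t_i\text{ lies in a $b$-slot}\}$. These $n-1$ sets are disjoint. The point $\Psi_b(t)$ is a zero of $f_b$, and $I_b$ indexes its coordinates that are not grid points. By (a), every $I_b$ is nonempty. There are three kinds of indices.
\begin{itemize}
\item If $I_b=\{i\}$, then $\Psi_b(t)$ is an $i$-root of $f_b$, so $t_i$ is an $i$-mark. Since $\|\Psi_b(t)-t\|\le\delta$, its sign is $\chi(t)$ by \eqref{eq:osc}.
\item If $|I_b|\ge2$, then by (c) the coordinate $t_i$ is an $i$-mark for at most $|I_b|-1$ indices $i\in I_b$.
\item If $i$ belongs to no $I_b$, then $t_i$ is not a mark.
\end{itemize}
If exactly $\nu$ of the sets $I_b$ are singletons, then $N\ge\nu+2(n-1-\nu)$. Also $\sum_b(|I_b|-1)\le N-n+1$. Therefore, at every $t\in Z$:
\begin{enumerate}
\item[(A)] for at least $2(n-1)-N$ indices $i$, the coordinate $t_i$ is an $i$-mark of sign $\chi(t)$;
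\item[(B)] for at most $N-n+1$ indices $i$, the coordinate $t_i$ is an $i$-mark of another sign.
\end{enumerate}

\medskip
\textit{Step 4. The vote.} There is $\eta>0$ such that, for every $t\in Z$, at most $N-n+1$ coordinates $t_i$ lie within $\eta$ of an $i$-mark whose sign differs from $\chi(t)$. Otherwise, take a sequence of counterexamples with $\eta\to0$. Pass to a convergent subsequence along which $\chi$, the offending indices and the offending marks are all constant. Its limit lies in $Z$ and violates (B).

Decrease $\eta$ so that distinct $i$-marks are more than $2\eta$ apart, and put
\[
h_i(s)=\sum_{a\text{ an $i$-mark}}\varepsilon_i(a)\max\Big\{0,\,1-\frac{|s-a|}{\eta}\Big\}.
\]
These functions have compact support and satisfy $|h_i|\le1$. For $t\in Z$, at least $2(n-1)-N$ of the numbers $\chi(t)h_i(t_i)$ equal $1$, and at most $N-n+1$ of them are negative. Hence
\begin{equation}\label{eq:vote}
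\chi(t)\sum_ih_i(t_i)\ge3(n-1)-2N\ge1\qquad(t\in Z).
\end{equation}

\medskip
\textit{Step 5. The component $c$.} Define
\[
\tilde g_c(t)=\widetilde F_c(t)=F_c(t)+K\sum_ih_i(t_i).
\]
Then $\widetilde F$ is a modification of $F$, and (i) and (ii) hold. It remains to check that $\tilde g$ has no zeros.

Outside $C$ we have $\tilde g=\widetilde F$ and $\|\widetilde F-F\|\le NK$, so \eqref{eq:outside} excludes zeros there. A zero in $C$ must lie in $Z$. For $t\in Z$, inequality \eqref{eq:vote} gives
\[
\chi(t)\tilde g_c(t)\ge\chi(t)F_c(t)+K .
\]
If $t\in C_0$, the right side is positive by the choice of $K$. If $t\notin C_0$, it is positive because $F_c(t)=g_c(t)$ has sign $\chi(t)$. So $\tilde g_c$ does not vanish on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hopf}]
Given $g$, apply Lemma \ref{lem:step} successively with $c=1,\dots,n$. A modification of a modification is again a modification. After the last step the two maps agree in every component, so we have a modification of $F$ without zeros.

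Conversely, let $F+H$ be a modification without zeros. Choose a continuous function $\varphi:\R^N\to[0,1]$ with compact support that equals $1$ wherever $\|F\|\le\sup\|H\|$. Then $g=F+\varphi H$ has no zeros.

For $N=n$, the inequality $2N<3(n-1)$ means $n\ge4$. The last assertion now follows from Hopf's theorem and the invariance of the degree under modifications.
\end{proof}

\subsection{Dimensions at Most Three}
In low dimensions we need only the piecewise linear maps $F_{U,V}$, and for these it suffices to change one curve.

\begin{lemma}\label{lem:low}
Let $n\le3$, and suppose that any $n$ of the $2n$ columns of the matrices $U,V$ are linearly independent. If $\deg(U,V)=0$, then $F_{U,V}$ has a modification without zeros.
\end{lemma}
\begin{proof}
Put $a_i=-Ue_i$, $b_i=Ve_i$ and $\gamma_i(s)=s^-a_i+s^+b_i$, so that $F_{U,V}(t)=\sum_i\gamma_i(t_i)$. Let $S$ be the cone of all points $-\sum_{i<n}\gamma_i(t_i)$. It contains neither $a_n$ nor $b_n$. Replacing $\gamma_n$ on $[-1,1]$ by a path $\beta$ from $a_n$ to $b_n$ gives a modification whose zeros correspond to the meetings of $\beta$ with $S$. So it suffices to show that $a_n$ and $b_n$ lie in the same component of $\R^n\setminus S$.

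Take a polygonal path $\beta$ in general position. The Jacobian formula for the degree shows that its signed number of crossings with $S$ is $\pm\deg(U,V)=0$, where $S$ is oriented by its parametrization. For $n=1$ the set $S$ is a point, and for $n=2$ it is a line bent at the origin. In both cases the complement has two components, and a path from one to the other has crossing number $\pm1$. This settles $n\le2$.

For $n=3$, project radially to the sphere. Then $S$ becomes the closed geodesic quadrilateral with consecutive vertices in the directions $-a_1,-a_2,-b_1,-b_2$. The crossing number of a path is the difference of the winding numbers of the quadrilateral at its endpoints. Here the winding number is defined up to an additive constant and changes by one across an edge. We show that different regions of the complement have different winding numbers.

Adjacent edges meet only at their common vertex. The vectors $a_1,a_2,b_1,b_2$ satisfy just one linear relation up to scale, and all its coefficients are nonzero. One pair of opposite edges meets exactly when the signs of this relation are $\pm(+,+,-,-)$, and the other pair exactly when they are $\pm(+,-,-,+)$. So the quadrilateral is either simple or has a single transversal double point. In the first case there are two regions, and their winding numbers differ by one. In the second case there are three regions, by Euler's formula, and three different winding numbers occur around the double point. This proves the claim.
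\end{proof}

\section{Solvability of the EHTCP}\label{sec:solv}
\subsection{Existence Results}
We first remove all assumptions on the intermediate tensors from \cite[Theorems 4.2 and 4.3]{SV}. The argument is the usual comparison with the leading term, as in \cite{G17}. The case $k=1$ is in \cite{YSP}.

\begin{theorem}\label{thm:ends}
Let $\hA$ have end pair $(\cA,\cB)$, and fix $\hd$.
\begin{enumerate}
\item[\rm(i)] $\SOL(\hA,\hd,q)$ is compact for every $q$ if and only if $(\cA,\cB)$ is an $R_0$ pair.
\item[\rm(ii)] If $(\cA,\cB)$ is an $R_0$ pair of nonzero degree, then $\SOL(\hA,\hd,q)$ is nonempty for every $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:param}, the solutions correspond to the zeros of
\[
G(t)=q+\sum_{j=1}^k\cA_jx_j(t)^{m-1}-\cA_0x_0(t)^{m-1}.
\]
The vectors $x_1(t),\dots,x_{k-1}(t)$ and $x_k(t)-t^+$ are bounded. Hence $\|G(t)-F_{\cA,\cB}(t)\|=O(\|t\|^{m-2})$ as $\|t\|\to\infty$. For an $R_0$ pair, $\|F_{\cA,\cB}(t)\|$ is at least a positive multiple of $\|t\|^{m-1}$. So the linear homotopy from $G$ to $F_{\cA,\cB}$ has a bounded zero set, $G$ is proper, and $\deg G=\deg(\cA,\cB)$. This proves (ii) and the sufficiency in (i).

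Now let $\cA x^{m-1}=\cB y^{m-1}$ with $x\wedge y=0$ and $(x,y)\ne0$. For $j\in[k-1]$, let $x_j$ agree with $d_j$ on the support of $y$ and vanish elsewhere. Put $q=-\sum_{j=1}^{k-1}\cA_jx_j^{m-1}$. Then $(sx,x_1,\dots,x_{k-1},sy)$ is a solution for every $s\ge0$, so the solution set is unbounded.
\end{proof}

\subsection{Nonexistence Results}
The next lemma attaches the end tensors to the curves constructed in Section \ref{sec:hopf}.

\begin{lemma}\label{lem:curves}
Suppose that $(\cA,\cB)$ has a linear model and $\deg(\cA,\cB)=0$. Then there are $\kappa>0$ and continuous curves $\Gamma_1,\dots,\Gamma_n:[0,1]\to\R^n$ such that
\begin{equation}\label{eq:gap}
\Big\|\cB y^{m-1}-\cA x^{m-1}+\sum_i\Gamma_i(s_i)\Big\|\ge\kappa
\end{equation}
whenever $s\in[0,1]^n$ and $x,y\in\R^n_+$ satisfy
\begin{equation}\label{eq:face}
x_i>0\implies s_i=0,\qquad y_i>0\implies s_i=1\qquad(i\in[n]).
\end{equation}
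\end{lemma}
\begin{proof}
By Proposition \ref{prop:model}, there is a linear model $(U,V)$ in which any $n$ of the $2n$ columns are independent, and $\deg(U,V)=0$. Theorem \ref{thm:hopf} for $n\ge4$, or Lemma \ref{lem:low} for $n\le3$, gives a modification
\[
F_{U,V}(t)+H(t)=\sum_i\tilde\gamma_i(t_i)
\]
without zeros. It is proper, so its norm has a positive lower bound $\kappa$. Let $\mu$ be as in Proposition \ref{prop:model}(i). Choose $L$ with $\mu L\ge\kappa+\sup\|H\|$, and put $\Gamma_i(s_i)=\tilde\gamma_i(t_i)$, where $t_i=L(2s_i-1)$.

If $x=y=0$, then \eqref{eq:gap} holds by the choice of $\kappa$. Otherwise \eqref{eq:face} shows that $\|t\|=L$ and that $(x,y,t^-,t^+)$ is complementary. Then the left side of \eqref{eq:gap} is at least $\mu L-\sup\|H\|\ge\kappa$.
\end{proof}

We now trace these curves with a prescribed sequence of tensors, using only the freedom in $\hd$ and $q$.

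\begin{lemma}\label{lem:trace}
Suppose that $(\cA,\cB)$ has a linear model and degree zero, and let $(\cT_j)$ be rich. Then, for every sufficiently large $k$, the tuple $(\cA,\cT_1,\dots,\cT_{k-1},\cB)$ does not have the $Q$-property.
\end{lemma}
\begin{proof}
Take $\kappa$ and $\Gamma_i$ from Lemma \ref{lem:curves}. Fix $i$, and express each of $\pm e_1,\dots,\pm e_n$ as a nonnegative combination of cluster points of $(\cT_je_i^{m-1})_j$. It follows that every vector $w$ is a sum of nonnegative multiples of cluster points whose norms add up to at most a constant times $\|w\|$. Apply this to the increments of $\Gamma_i$ over a fine subdivision of $[0,1]$. We obtain a polygonal path $\Pi_i:[0,1]\to\R^n$ with
\begin{equation}\label{eq:poly}
\Pi_i(0)=\Gamma_i(0),\qquad\max_{[0,1]}\|\Pi_i-\Gamma_i\|<\frac{\kappa}{2n}.
\end{equation}
Its finitely many successive edge vectors have the form $\alpha_{i\nu}w_{i\nu}$, $\nu=1,2,\dots$, where $\alpha_{i\nu}>0$ and $w_{i\nu}$ is a cluster point.

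The strict inequality in \eqref{eq:poly} survives small changes of the $w_{i\nu}$. We may therefore assume that
\[
w_{i\nu}=\cT_{j(i,\nu)}e_i^{m-1},
\]
where the indices $j(i,\nu)$ are distinct for distinct pairs $(i,\nu)$ and increase with $\nu$. Let $k$ exceed all these indices. For $0<\epsilon\le1$, put
\[
q=\sum_i\Gamma_i(0),\qquad
(d_j)_i=\begin{cases}\alpha_{i\nu}^{1/(m-1)}&\text{if }j=j(i,\nu)\text{ for some }\nu,\\ \epsilon&\text{otherwise.}\end{cases}
\]

Let $(x_0,\dots,x_k)$ satisfy \eqref{eq:comp}. By Lemma \ref{lem:param}, for each $i$ the ratios $(x_j)_i/(d_j)_i$, $j\in[k-1]$, consist of some ones, then at most one number in $(0,1)$, and then zeros. Consequently there is $s_i\in[0,1]$ with
\[
\Gamma_i(0)+\sum_\nu\big(x_{j(i,\nu)}\big)_i^{m-1}\,w_{i\nu}=\Pi_i(s_i).
\]
If $(x_0)_i>0$, all the ratios are zero, and we take $s_i=0$. If $(x_k)_i>0$, all the ratios are one, and we take $s_i=1$. Thus \eqref{eq:face} holds with $x=x_0$ and $y=x_k$.

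If $j=j(i,\nu)$, then $x_j$ is within $\epsilon$ of $(x_j)_ie_i$. For every other $j\in[k-1]$ we have $\|x_j\|\le\epsilon$. All these vectors lie in a bounded set independent of $\epsilon$. So, for small enough $\epsilon$,
\[
\Big\|q+\sum_{j=1}^{k-1}\cT_jx_j^{m-1}-\sum_i\Pi_i(s_i)\Big\|<\frac\kappa2
\]
at all points satisfying \eqref{eq:comp}. Together with \eqref{eq:gap} and \eqref{eq:poly}, this gives
\[
\Big\|q+\sum_{j=1}^{k-1}\cT_jx_j^{m-1}+\cB x_k^{m-1}-\cA x_0^{m-1}\Big\|>\kappa-\frac\kappa2-\frac\kappa2=0 .
\]
Hence no point satisfies both \eqref{eq:eq} and \eqref{eq:comp}.
\end{proof}

\subsection{Characterization of Solvability}
\begin{theorem}\label{thm:main}
Let $m\ge2$ and $n\ge1$. Suppose that the pair $(\cA,\cB)$ in $\mathbb T(m,n)$ has a linear model, and let $(\cT_j)$ be a rich sequence. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $\deg(\cA,\cB)\ne0$.
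\item[\rm(ii)] For every tuple $\hA$ of any length with end pair $(\cA,\cB)$, the set $\SOL(\hA,\hd,q)$ is nonempty and compact for all $\hd$ and $q$.
\item[\rm(iii)] Every tuple of any length with end pair $(\cA,\cB)$ has the $Q$-property.
\item[\rm(iv)] The tuple $(\cA,\cT_1,\dots,\cT_{k-1},\cB)$ has the $Q$-property for infinitely many $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:model}(iii) and Theorem \ref{thm:ends} give (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate, and (iv)$\Rightarrow$(i) follows from Lemma \ref{lem:trace}.
\end{proof}

By Example \ref{ex:rich}(ii), the degree decides the $Q$-property of typical long tuples.

\begin{corollary}
Let $\cT_1,\cT_2,\dots$ have independent standard Gaussian entries. Almost surely, for every pair $(\cA,\cB)$ with a linear model there is $k_0$, depending on the pair and the sequence, such that for all $k\ge k_0$
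\[
(\cA,\cT_1,\dots,\cT_{k-1},\cB)\text{ has the $Q$-property}\iff\deg(\cA,\cB)\ne0 .
\]
\end{corollary}

For matrices we obtain a characterization with no side condition.

\begin{corollary}\label{cor:matrix}
Let $A,B\in\R^{n\times n}$. Every EHLCP with first matrix $A$ and last matrix $B$ has a nonempty compact solution set if and only if $(A,B)$ is an $R_0$ pair of nonzero degree.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:ends}(i), compactness is equivalent to the $R_0$ property. An $R_0$ pair of matrices is its own linear model, so Theorem \ref{thm:main} applies.
\end{proof}

The degree in this corollary can be computed by solving at most $2^n$ linear systems, one for each orthant. So a property that quantifies over tuples of all lengths has a finite test. For $A=I$ we get the following description of the classical LCP degree.

\begin{corollary}\label{cor:lcp}
Let $M$ be an $R_0$ matrix. Then $\deg(I,M)\ne0$ if and only if the problem
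\begin{equation}\label{eq:ncp}
z\wedge\Big(Mz+\sum_{i=1}^nh_i(z_i)\Big)=0
\end{equation}
has a solution for all bounded continuous piecewise linear functions $h_1,\dots,h_n:\R\to\R^n$.
\end{corollary}
\begin{proof}
If the degree is nonzero, then $F_{I,M}(t)+\sum_ih_i(t_i^+)$ has a zero $t$ by homotopy invariance, and $z=t^+$ solves \eqref{eq:ncp}.

If the degree is zero, Theorem \ref{thm:main} gives an unsolvable EHLCP with matrices $(I,A_1,\dots,A_{k-1},M)$. In the notation of Lemma \ref{lem:param}, for $z\ge0$ we can write
\[
q+\sum_{j=1}^{k-1}A_jx_j(z)+Mx_k(z)=Mz+\sum_ih_i(z_i),
\]
where the $h_i$ are bounded, continuous and piecewise linear. Extend them as constants to the negative axis. The vectors $z$ and $x_1(z)$ have the same support. A solution $z$ of \eqref{eq:ncp} would therefore give a solution of the EHLCP, with $x_0$ equal to the displayed vector.
\end{proof}

The next example shows that intermediate matrices are needed in these statements.

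\begin{example}
The matrix
\[
M=\begin{bmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{bmatrix}
\]
is Howe's example of a $Q$-matrix of degree zero \cite{Howe}. Its principal minors are nonzero, so it is an $R_0$ matrix. The equation $F_{I,M}(t)=\mathbf 1$ has eight solutions, none with a zero coordinate. The supports of $t^+$ are the three sets $\{i,4\}$, the set $\{1,2,3\}$, the three sets $\{i,j,4\}$, and $[4]$. The corresponding principal minors are $-20$, $98$, $476$ and $-5684$. Hence $\deg(I,M)=-3+1+3-1=0$. Thus $(I,M)$ has the $Q$-property, but loses it once sufficiently many terms of the periodic sequence in Example \ref{ex:rich}(i) are inserted between $I$ and $M$.
\end{example}

Finally, for tensors the linear model in Theorem \ref{thm:main} cannot in general be replaced by the $R_0$ property.

\begin{example}\label{ex:sharp}
Let $n=2$ and $m\ge5$. Identify $\R^2$ with $\mathbb C$, and put
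\[
\cA x^{m-1}=(x_1+x_2)^{m-5}(x_1+\mathrm ix_2)^4,\qquad \cB y^{m-1}=-(y_1+y_2)^{m-5}(y_1-\mathrm iy_2)^4 .
\]
On the second and fourth quadrants, $F_{\cA,\cB}(t)=-|t_1|^{m-1}-|t_2|^{m-1}$. As $t$ runs counterclockwise around the unit circle, $F_{\cA,\cB}(t)$ stays nonzero. It makes one negative turn in the first quadrant and one positive turn in the third. So $(\cA,\cB)$ is an $R_0$ pair of degree zero. However, $x\mapsto\cA x^{m-1}$ maps $\R^2_+$ onto $\R^2$. Every EHTCP with this end pair therefore has a solution with $x_1=\dots=x_k=0$.
\end{example}

\section{Conclusions}\label{sec:concl}
An $R_0$ pair of matrices, or a pair of tensors with a linear model, guarantees solvability for all intermediate data exactly when its degree is nonzero. For these pairs the degree condition is thus the weakest possible existence condition that refers only to the ends. It also decides the $Q$-property of all sufficiently long tuples drawn from a rich sequence. The underlying fact is that, for $n\ge4$, Hopf's theorem remains true for proper sums of $n$ curves in $\R^n$.

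Two questions remain open. We have not estimated how many intermediate tensors are needed to destroy solvability. We also have no characterization for $R_0$ pairs of tensors without a linear model, where Example \ref{ex:sharp} shows that the degree alone does not decide.

\end{document}
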